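# Constrained Colluding Eavesdroppers That Also Jam: The Gaussian Secrecy Capacity Above Half a Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the general Gaussian wiretap channel of Mirmohseni and Papadimitratos, in which two strictly causal eavesdroppers collude in the legitimate band and can also jam. The codebook is public and there is no shared key. We give a closed-form upper bound on the secrecy capacity and prove that it is tight whenever it is at least half a bit. This threshold cannot be lowered. If the received jamming power is at most 0.7 times the received signal power, the bound is always within 0.3 bit of capacity. It is then tight in a larger region, which includes channels where perfect collusion leaves no secrecy.

## I. Introduction

The secrecy capacity against one passive eavesdropper was found by Wyner [1] and by Csiszár and Körner [2], and in the Gaussian case by Leung-Yan-Cheong and Hellman [3]. Several eavesdroppers are usually treated either as isolated or as pooling all their observations [4]. Mirmohseni and Papadimitratos [5] proposed an intermediate model, the *wiretap channel with constrained colluding eavesdroppers* (WTC-CCE). In its general Gaussian version, the eavesdroppers talk to each other with limited power, and their signals also reach the legitimate receiver. Theorem 3 of [5] gives a secure rate based on a cut-set estimate of the leakage, with no converse.

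Related work treats a relay that jams on behalf of an eavesdropper [6], and adversaries that either jam or listen [7]. Gaussian jamming has been studied for oblivious [8], myopic [9] and causal [10] adversaries, and causality and myopia have been combined for binary channels [11]. These models have no constrained exchange between listeners. To our knowledge, the secrecy capacity of the general Gaussian WTC-CCE has remained open. The difficulty is that the eavesdroppers choose their relaying and jamming functions after seeing the code, and their pooled observations may suffice to decode it.

### A. Our Contributions

Let $F$ be the capacity of the legitimate link under coherent Gaussian jamming, minus the larger of the eavesdroppers' compress-and-forward rates [12]. We show that the secrecy capacity is at most $\max\{F,0\}$, and that it equals $F$ whenever $F\ge 1/2$ bit. For jamming-to-signal ratios up to 0.7, we prove equality in a larger region. In particular, once the gains, noise powers and eavesdropper powers are fixed, the capacity is determined for every sufficiently large transmit power. Some channels with $0<F<1/2$ bit remain open.

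The main step replaces an arbitrary two-way strategy by a random sample of its outputs, which has a description much shorter than the codebook. This transfers both secrecy and reliability from an i.i.d. input to a public code.

The sampling draws on Maurey's empirical method [13], soft covering [14] and mutual covering [15]. Entropy power bounds for compressed Gaussian observations go back to [16] and were applied to codebook-unaware relays in [17]. Our jamming analysis adapts the argument of [18], [10], which combines a short list on a prefix with an energy bound on the suffix. The converse uses rejection sampling [19] and the symmetrization attack of [8].

Section II gives the model. Sections III and IV prove the lower and upper bounds, Section V compares them, and Section VI concludes.

## II. Channel Model and Preliminaries

Logarithms are natural, and rates are in nats unless bits are specified. Let $\theta(x)=\frac12\log(1+x)$, $\mathsf h(v)=\frac12\log(2\pi e v)$ and $[x]^+=\max\{x,0\}$. The standard Gaussian density on $\mathbb R^n$ is $\phi$. For $j\in\{1,2\}$, the other index is $\bar j$.

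After scaling, $n$ uses of the general Gaussian WTC-CCE read
$$Y=X+V+Z,\qquad V=d_1U_1+d_2U_2,\qquad Y_j=a_jX+g_jU_{\bar j}+Z_j. \tag{1}$$
Here $X$ and $Y$ belong to the legitimate pair, and $U_j$ and $Y_j$ to eavesdropper $j$. The noises are independent, white and Gaussian. The variance of $Z$ is $N>0$, and that of $Z_j$ is 1. Every input has squared norm at most $n$. In the notation of [5],
$$s_j:=a_j^2=\frac{(h_l^{je})^2P_l}{N_{je}},\qquad \Gamma_j:=g_j^2=\frac{(h_{\bar je}^{je})^2P_{\bar je}}{N_{je}},\qquad N=\frac{N_l}{h_l^2P_l},$$
$$J:=(|d_1|+|d_2|)^2=\frac{\big(|h_{1e}^l|\sqrt{P_{1e}}+|h_{2e}^l|\sqrt{P_{2e}}\big)^2}{h_l^2P_l}.$$
Thus $\|V\|^2\le nJ$. We assume $s_1,s_2>0$, and put $s=s_1+s_2$ and $D=1/(1+s)$.

**Definition 1.** A *code* of rate $R$ consists of a uniform message $M$ with $e^{nR+O(1)}$ values, a privately randomized encoder and a decoder. A *strategy* is a pair of measurable maps $U_j=u_j(Y_j)$ with $\|u_j\|^2\le n$, whose $t$-th coordinates depend only on the first $t-1$ coordinates of $Y_j$. The strategy may depend on the code.

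**Definition 2.** A rate is *achievable* if some sequence of codes makes the average error probability and $\max_j\frac1nI(M;Y_j)$ tend to zero uniformly over all strategies. The supremum of the achievable rates is the secrecy capacity $C_s$.

The uniformity expresses the assumption in [5] that the code is public while the eavesdroppers' maps are unknown to the legitimate pair. By averaging, it also covers eavesdroppers with shared randomness.

Our results use the quantities
$$C_0=\theta\Big(\frac1{N+J}\Big),\qquad A_j=\theta(s_j+\Gamma_j),$$
$$L_j=\theta\Big(s_j+\frac{s_{\bar j}\Gamma_j}{1+s+\Gamma_j}\Big)=\frac12\log\frac{(1+s)(1+s_j+\Gamma_j)}{1+s+\Gamma_j}, \tag{2}$$
$$L=\max\{L_1,L_2\},\qquad F=C_0-L.$$

We need four known facts.

- **(F1)** Let $\xi_t\sim\mathcal N(0,v)$ be independent of the past, and let $H_t$ be determined by the past, with $\|H\|^2\le Cn$. Then $\Pr[|\langle H,\xi\rangle|>\delta n]\le2e^{-\delta^2n/(2vC)}$.
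- **(F2)** For $\beta\in[0,1]$, a uniform direction in $\mathbb R^m$ has cosine at least $\beta$ with a fixed direction with probability at most $(1-\beta^2)^{(m-1)/2}$.
- **(F3)** A sum of independent $[0,1]$-valued variables with total mean at most 1 exceeds $n^3$ with probability at most $e^{2-n^3}$.
- **(F4)** [20, Theorem 1] For $r>1$ and a vector $\xi$ with density $f$ on $\mathbb R^n$, let $\mathsf P_r(\xi)=(\int f^r)^{-2/(n(r-1))}$. If $\xi,\xi'$ are independent with densities and $\alpha=(r+1)/2$, then $\mathsf P_r(\xi+\xi')^\alpha\ge\mathsf P_r(\xi)^\alpha+\mathsf P_r(\xi')^\alpha$.

We often split time into a fixed number $B$ of consecutive blocks and write $x_{(b)}$ for block $b$ of $x$. The block lengths differ by at most one, and we treat them as $m=n/B$.

## III. Achievable Secure Rate

For $J<1$, define
$$R^*=\inf_{0<u\le J-D}\frac{(1-J)\,\theta(1/u)}{1-D-u},\qquad R_0=\min\{C_0,R^*\}, \tag{3}$$
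with $R^*=\infty$ if $J\le D$.

**Theorem 1.** If $J<1$, then
$$C_s\ge\min\{R_0-L,\ 2R_0-A_1-A_2\}.$$
If also $R_0>\theta(s)$, then $C_s\ge R_0-L$. Below these rates, the error probability and the unnormalized leakages $I(M;Y_j)$ can be made exponentially small, uniformly over strategies.

*Proof.* All quantities involved are continuous in $P_l$, with $R^*$ taking values in $(0,\infty]$. It therefore suffices to work under the relaxed constraint $\|X\|^2\le n(1+\eta_0)$, for arbitrary $\eta_0>0$.

For any $R>0$ below a claimed bound, we can choose
$$L<\ell<R'<R_c<R_0,\qquad R+\ell<R_c,$$
so that one of the following holds:
$$\text{(I)}\ \ R'>\theta(s),\qquad\qquad\text{(II)}\ \ \ell+R'>A_1+A_2.$$

*Codebook Generation:* Draw $K=2^\kappa$ independent words with density $\phi$, where $\kappa=\lfloor nR_c/\log2\rfloor$. Index them by $\{0,1\}^\kappa$.

*Encoding:* The first $\lceil nR/\log 2\rceil$ index bits are the message, and the others are uniform. The transmitter sends the indexed word, or zero if that word violates the power constraint.

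*Decoding:* Say that $x$ *$\rho$-matches* $y$ on block $b$ if
$$\langle x_{(b)},y_{(b)}\rangle\ge\rho\sqrt m\,\|x_{(b)}\|.$$
When no block is named, this is required on all $B$ blocks. The receiver looks for the unique codeword that $\rho$-matches $Y$. Lemma 3 fixes $B$ and $\rho<1$.

The analysis compares the code with the *ideal experiment*, in which the strategy is unchanged but $X$ is a fresh vector with density $\phi$. The letter $p$ denotes densities in this experiment. We write $\varepsilon_n$ for any exponentially small quantity that does not depend on the strategy. An event holds *typically* if its probability is at least $1-\varepsilon_n$.

In the ideal experiment, put
$$S_j=a_jX+Z_j,\qquad T=\frac{a_1S_1+a_2S_2}{1+s},\qquad \tilde X=X-T.$$
The vectors $T$ and $\tilde X$ are white Gaussian with variances $1-D$ and $D$. Moreover, $\tilde X$ is independent of $(S_1,S_2)$, which determines $Y_1$, $Y_2$ and $V$. By strict causality, $(S_1,S_2)\mapsto(Y_1,Y_2)$ is a volume-preserving bijection, so
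$$p(y_1,y_2|x)=\phi\big(y_1-a_1x-g_1u_2(y_2)\big)\,\phi\big(y_2-a_2x-g_2u_1(y_1)\big). \tag{4}$$

**Lemma 1.** For every $\delta>0$, in the ideal experiment, typically
$$\frac{p(Y_j|X)}{p(Y_j)}\le e^{n(L_j+\delta)},\qquad \frac{p(Y_1,Y_2|X)}{p(Y_1,Y_2)}\le e^{n(\theta(s)+\delta)},\qquad \frac{p(Y_1,Y_2|X)}{p(Y_1)p(Y_2)}\le e^{n(A_1+A_2+\delta)}.$$

*Proof.* By the bijection above, the logarithm of the second ratio is an i.i.d. sum with mean $n\theta(s)$ and exponential tails. This gives the second bound.

By (F1), for every $\delta>0$, typically $\|Y_j\|^2\le n(e^{2A_j}+\delta)$. For any density $q$, we have $\Pr[p(Y_j)<e^{-n\delta}q(Y_j)]\le e^{-n\delta}$. Taking $q$ white Gaussian with variance $e^{2A_j}$ shows that, for every $\delta>0$, typically
$$-\tfrac1n\log p(Y_j)\le\mathsf h(e^{2A_j})+\delta. \tag{5}$$
Since $p(Y_1,Y_2|X)=\phi(Z_1)\phi(Z_2)$, the third bound follows.

For the first bound, take $j=1$. The vector $O=S_1-\mathbb E[S_1|T]$ is white Gaussian with variance $s_2/s$ and is independent of $T$. The pair $(T_t,O_t)$ determines $(S_{1t},S_{2t})$. Hence $Y_{1t}$ is $O_t$ plus a function of $T$ and $O_1,\dots,O_{t-1}$. It follows that $p(Y_1|T)$ equals the density of $O$ evaluated at $O$. Bayes' rule and (5) now give, typically,
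$$-\tfrac1n\log p(T|Y_1)\ge\mathsf h(D')-\delta,\qquad D'=\frac{s_2}{(1+s)(1+s_1+\Gamma_1)}. \tag{6}$$
By (2), $D+D'=e^{-2L_1}$.

By Markov's inequality, $Y_1$ typically takes a value $y$ at which (6) has conditional probability at least $1/2$. Let $T'$ have the law of $T$ given $Y_1=y$ and (6). Its density is at most $2e^{-n(\mathsf h(D')-\delta)}$, so
$$\mathsf P_r(T')\ge2^{-2/n}e^{-2\delta}\,2\pi eD'.$$
Under this conditioning, $\tilde X$ keeps its law and is independent of $T'$. Also, $\mathsf P_r(\tilde X)=2\pi Dr^{1/(r-1)}$. For a fixed $r$ close enough to 1 and large $n$, (F4) gives
$$\mathsf P_r(T'+\tilde X)^{n/2}\ge e^{n(\mathsf h(D+D')-2\delta)}.$$

The set $\mathcal H=\{x:p(x|y)>e^{-n(\mathsf h(D+D')-3\delta)}\}$ has volume at most $e^{n(\mathsf h(D+D')-3\delta)}$. By Hölder's inequality,
$$\Pr[T'+\tilde X\in\mathcal H]\le\Big(\operatorname{vol}(\mathcal H)\,\mathsf P_r(T'+\tilde X)^{-n/2}\Big)^{1-1/r}\le e^{-n\delta(1-1/r)}.$$
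Typically $\phi(X)\ge e^{-n(\mathsf h(1)+\delta)}$, and so $p(X|Y_1)/\phi(X)\le e^{n(L_1+4\delta)}$. As $\delta$ is arbitrary, this is the first bound. ∎

We next compress the strategy. Let $k_1=\lceil e^{n\ell}\rceil$. Let $k_2=\lceil e^{n(R'-\ell)}\rceil$ in case (I), and $k_2=\lceil e^{nR'}\rceil$ in case (II). A *sketch* consists of vectors $\hat v_{ik}\in\mathbb R^n$ and functions $\nu_{ik}(x)\ge0$, for $i\le k_1$ and $k\le k_2$. The functions have sum at most 1 and vanish when $\|x\|^2>n(1+\eta_0)$.

**Lemma 2.** There is a fixed family $\Sigma$ of sketches, with $\log|\Sigma|\le e^{nR'+o(n)}$, that has the following property. For each strategy there is a random array of output pairs $(y_{1i},y_{2ik})$, which determines a sketch in $\Sigma$, such that:

1. For every $x$ and every measurable $\psi\ge0$,
$$\mathbb E\sum_{i,k}\nu_{ik}(x)\,\psi(y_{1i},y_{2ik})\le\mathbb E[\psi(Y_1,Y_2)\mid X=x].$$
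2. For $X\sim\phi$ independent of the array and every measurable $\psi$ with values in $[0,1]$,
$$\mathbb E\sum_{i,k}\nu_{ik}(X)\,\psi(X,y_{1i},y_{2ik})\ge\mathbb E\,\psi(X,Y_1,Y_2)-\varepsilon_n.$$
3. $\|\hat v_{ik}-d_1u_1(y_{1i})-d_2u_2(y_{2ik})\|\le\varepsilon_n$.

*Proof.* Draw the $y_{1i}$ independently from $p(y_1)$. The rest of the array depends on the case.

- In case (I), draw the $y_{2ik}$ conditionally independently from $p(y_2|y_{1i})$, and let $q=p(y_1,y_2)$.
- In case (II), draw $k_2$ further independent samples $y_{2k}$ from $p(y_2)$, set $y_{2ik}=y_{2k}$, and let $q=p(y_1)p(y_2)$.

Each pair has density $q$. Hence the weights
$$w_{ik}(x)=\frac{p(y_{1i},y_{2ik}|x)}{k_1k_2\,q(y_{1i},y_{2ik})}$$
satisfy property 1 with equality.

Let $\mathcal G$ be the set of triples $(x,y_1,y_2)$ with $\|x\|^2\le n(1+\eta_0)$, $\|y_1\|,\|y_2\|\le n$, and
$$\frac{p(y_1,y_2|x)}{k_1k_2\,q(y_1,y_2)}\le e^{-n\delta},\qquad\frac{p(y_1|x)}{k_1p(y_1)}\le e^{-n\delta}.$$
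In case (II), also require $p(y_2|x)/(k_2p(y_2))\le e^{-n\delta}$. For small $\delta$, Lemma 1 shows that typically $(X,Y_1,Y_2)\in\mathcal G$. Let $\Omega(x)$ be the sum of those weights whose triples lie in $\mathcal G$. Its mean is $\Pr[\mathcal G|X=x]$.

We bound the variance of $\Omega(x)$. Terms with no sample in common are independent. The diagonal terms contribute at most $e^{-n\delta}$. Terms sharing only $y_{1i}$ are conditionally independent given it, so they contribute at most
$$\sum_i\mathbb E\big[\zeta_i^2\,\mathbf 1\{\zeta_i\le e^{-n\delta}\}\big]\le e^{-n\delta},\qquad\zeta_i=\frac{p(y_{1i}|x)}{k_1p(y_{1i})}.$$
In case (II), the same bound holds for terms sharing only $y_{2k}$. Thus $\operatorname{Var}\Omega(x)\le3e^{-n\delta}$, and
$$\mathbb E\min\{1,\Omega(X)\}\ge1-\varepsilon_n. \tag{7}$$

Now record the following data, rounded to multiples of $e^{-n}$:

- $u_j(y)$ for every sample $y$, and $y$ itself if $\|y\|\le n$;
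- for samples of norm at most $n$, the numbers $\log p(y_{1i},y_{2ik})$ in case (I), or $\log p(y_{1i})$ and $\log p(y_{2k})$ in case (II).

By (4), these logarithms are $O(n^2)$ in absolute value, uniformly over strategies. There are $O(e^{nR'})$ samples, each with $e^{O(n^2)}$ possible records.

Evaluate $w_{ik}(x)$ from the records using (4), and multiply by $1-e^{-n/2}$. Call the result $\hat w_{ik}(x)$, and set it to zero if a norm condition in $\mathcal G$ fails. When the norm conditions hold, rounding changes $\log w_{ik}$ by at most $n^{O(1)}e^{-n}$, so
$$(1-2e^{-n/2})\,w_{ik}\le\hat w_{ik}\le w_{ik}.$$
Define $\nu_{ik}=\hat w_{ik}/\max\{1,\sum\hat w\}$, and compute $\hat v_{ik}$ from the recorded inputs. The sketch depends only on the records, which gives the bound on $|\Sigma|$.

Properties 1 and 3 are now immediate. By (7), $\mathbb E\sum\nu_{ik}(X)\ge1-\varepsilon_n$. Subtracting property 1, applied to $1-\psi$, gives property 2. ∎

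The last lemma shows that the jammers cannot steer a fresh input towards a codeword.

**Lemma 3.** There are $B$ and $\rho<1$ such that, with probability tending to one, the codebook has the following property. For every strategy, in the ideal experiment, typically no codeword $\rho$-matches $Y$.

*Proof.* Take $B$ large, and put $\eta=1/B$, $\rho=1-\eta$ and $\rho'=1-2\eta$. Define $E_\rho(q)=-\frac12\log(1-\rho^2/q)$ for $q>\rho^2$, and $E_\rho(q)=\infty$ otherwise. This function is convex and nonincreasing, and $E_1(1+u)=\theta(1/u)$. By (F2), a random word $\rho$-matches a fixed $y$ on blocks $1,\dots,k$ with probability at most
$$\exp\Big(-(m-1)\sum_{b\le k}E_\rho\big(\|y_{(b)}\|^2/m\big)\Big). \tag{8}$$

Write $Y=T+V+\Xi$, where $\Xi=\tilde X+Z$ is white Gaussian and independent of $(T,V)$. Let $W$ be $T+V$ rounded coordinatewise to multiples of $e^{-n}$. Replacing $Y$ by $W+\Xi$ changes probabilities by at most $\varepsilon_n$. There are $e^{O(n^2)}$ grid points of norm at most $n$, and typically $W$ is one of them. Below, $w$ ranges over these points.

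Put $J_b=\|V_{(b)}\|^2/m$, so that $\frac1B\sum_bJ_b\le J$. By (F1), typically
$$\|W_{(b)}\|^2\le m(1-D+J_b+\eta)\ \text{ for all }b,\qquad\|W+\Xi\|^2\le n(1+N+J+\eta). \tag{9}$$

*Step 1: typically no codeword $\rho'$-matches $W$.* Let $\Lambda_k(w)$ be the list of codewords that $\rho'$-match $w$ on the first $k$ blocks, and let
$$H_k(w)=\frac1B\sum_{b\le k}E_{\rho'}\big(\|w_{(b)}\|^2/m\big).$$
If $H_k(w)\ge R_c+\eta$, then (8) gives $\mathbb E|\Lambda_k(w)|\le1$. By (F3) and a union bound, with probability tending to one, all such lists have at most $n^3$ members. Fix a codebook with this property.

Under (9), convexity and $R_c<C_0=E_1(1+N+J)$ give $H_B(W)\ge R_c+\eta$ for large $B$. Let $k$ be the first index with $H_k(W)\ge R_c+\eta$. This index and the list $\Lambda_k(W)$ are determined by the first $k$ blocks, and the later blocks of $T$ are independent of them. So typically every $x\in\Lambda_k(W)$ satisfies
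$$\langle x_{(b)},T_{(b)}\rangle\le\eta\sqrt m\,\|x_{(b)}\|\quad\text{for all }b>k.$$

Suppose that such an $x$ $\rho'$-matches $W$. By Cauchy–Schwarz, $\sqrt{J_b}\ge1-4\eta$ for all $b>k$. Let $\tau=(k-1)/B$, and let $\bar J$ be the mean of $J_1,\dots,J_{k-1}$, or zero if $k=1$. The energy constraint gives
$$\tau(1-\bar J)\ge1-J-9\eta, \tag{10}$$
so $\tau>0$ for large $B$. The minimality of $k$ and convexity give
$$\tau E_{\rho'}(1-D+\bar J+\eta)<R_c+\eta. \tag{11}$$

If (10) and (11) had solutions for arbitrarily large $B$, a limit point would satisfy $\tau(1-\bar J)\ge1-J$ and $\tau E_1(1-D+\bar J)\le R_c$, with $\tau\le1$. Then $u=\bar J-D$ would lie in $(0,J-D]$, and (3) would give $R_c\ge R^*$. This contradicts the choice of $R_c$, so Step 1 holds for large $B$.

*Step 2: adding $\Xi$ typically creates no match.* If $x$ $\rho'$-matches $w$, put $\pi_w(x)=0$. Otherwise put
$$\pi_w(x)=\Pr\big[x\ \rho\text{-matches }w+\Xi,\ \ \|w+\Xi\|^2\le n(1+N+J+\eta)\big].$$
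On a block where the $\rho'$-match fails, $\Xi$ must have a component of at least $\eta\sqrt m$ along $x_{(b)}$. Hence $\pi_w(x)\le e^{-\eta^2m/(2(D+N))}$. By (8) and convexity, the sum of $\pi_w$ over the codebook has mean at most
$$\exp\big(nR_c-(m-1)B\,E_\rho(1+N+J+\eta)\big).$$
For large $B$, both bounds are at most $e^{-cn}$ for some $c>0$. Apply (F3) to the variables $e^{cn}\pi_w(x)$. With probability tending to one, $\sum_x\pi_w(x)\le n^3e^{-cn}$ for all $w$. Together with (9) and Step 1, this proves the lemma. ∎

*Analysis of error probability:* Choose $\gamma>0$ with $2\gamma<R_c-\max\{R',R+\ell\}$. Fix an index position and a bit value. Let $\mathcal C$ be the half of the codebook that has this value in this position, and let $\mathcal C'$ be the other half.

Let $\psi(x,v)$ be the probability, over $Z$, that $x$ $\rho$-matches $x+v+Z$ and no word of $\mathcal C'$ does. Since $N>0$, this function is $N^{-1/2}$-Lipschitz in $v$. For each sketch, put
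$$f(x)=\sum_{i,k}\nu_{ik}(x)\,\psi(x,\hat v_{ik})\in[0,1].$$
Given $\mathcal C'$, Hoeffding's inequality shows that
$$\frac2K\sum_{x\in\mathcal C}f(x)\ge\int f\phi-e^{-\gamma n} \tag{12}$$
fails with probability at most $\exp(-Ke^{-2\gamma n})$. So, with probability tending to one, (12) holds for all sketches in $\Sigma$ and all $2\kappa$ halves.

Fix a codebook that satisfies this and Lemma 3, and take any strategy. Then
$$\begin{aligned}
\frac2K\sum_{x\in\mathcal C}\mathbb E[\psi(x,V)\mid X=x]\,\mathbf 1\{\|x\|^2\le n(1+\eta_0)\}
&\overset{(a)}\ge\mathbb E\,\frac2K\sum_{x\in\mathcal C}f(x)-\varepsilon_n\\
&\overset{(b)}\ge\mathbb E\int f\phi-\varepsilon_n\\
&\overset{(c)}\ge\mathbb E_{\rm ideal}\,\psi(X,V)-\varepsilon_n\\
&\overset{(d)}\ge1-\varepsilon_n.
\end{aligned}$$
Step (a) uses properties 1 and 3 of Lemma 2, (b) is (12), and (c) uses properties 2 and 3. Step (d) uses Lemma 3 and the fact that, by (F1), the ideal input typically $\rho$-matches $Y$.

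Every wrong index differs from the transmitted one in some position. A union bound over positions therefore gives error probability at most $\kappa\varepsilon_n$.

*Analysis of information leakage rate:* Let $\mathcal M$ be the message set. For a sketch and a table $\chi:\mathcal M\times\{1,\dots,k_1\}\to\{0,1\}$, put
$$f(\mu,x)=\sum_{i,k}\nu_{ik}(x)\,\chi(\mu,i).$$
There are at most $|\Sigma|\,2^{|\mathcal M|k_1}$ such functions. Average each of them over the $K$ codewords, pairing every codeword with its message. By Hoeffding's inequality and the choice of $\gamma$, with probability tending to one, all these averages are within $e^{-\gamma n}$ of their means.

Take any strategy and any measurable $\Psi\subset\mathcal M\times\mathbb R^n$. Use the table $\chi(\mu,i)=\mathbf 1\{(\mu,y_{1i})\in\Psi\}$. Steps (a)–(c) then give
$$\Pr[(M,Y_1)\in\Psi]\ge\frac1{|\mathcal M|}\sum_\mu\int\mathbf 1\{(\mu,y)\in\Psi\}\,p(y)\,dy-\varepsilon_n.$$
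Thus the law of $(M,Y_1)$ is within $\varepsilon_n$ in total variation of a product law with uniform $M$. Since $\log|\mathcal M|=O(n)$, the leakage $I(M;Y_1)$ is exponentially small. Exchanging the roles of the eavesdroppers gives the same for $Y_2$. A random codebook has all the required properties with probability tending to one, which proves Theorem 1. ∎

## IV. Upper Bound

**Theorem 2.** For all channel parameters, $C_s\le[F]^+$. If $J\ge1$, then $C_s=0$.

*Proof.* Suppose first that $J\ge1$. The eavesdroppers encode an independent message into $X'$ and send $U_j=\operatorname{sgn}(d_j)X'/\sqrt J$. Then $Y=X+X'+Z$ is symmetric in the two messages, so the error probability is at least $\frac12(1-1/|\mathcal M|)$.

For the general bound, let $R>0$ be achievable. By symmetry, it suffices to show that $R\le[C_0-L_1]^+$. Assume $\Gamma_1>0$, and fix $\sigma^2>(1+s)/\Gamma_1$ and a small $\epsilon>0$. We show that eavesdropper 1 can nearly obtain
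$$\tilde Y=(S_1,\ S_2+G),$$
where $S_j=a_jX+Z_j$ and $G$ is independent white Gaussian noise of variance $\sigma^2$. This is equivalent to a Gaussian observation of $X$ with signal-to-noise ratio $\tilde s=s_1+s_2/(1+\sigma^2)$. If $\Gamma_1=0$, take $\tilde Y=Y_1$ and $\tilde s=s_1$, and go directly to the last step.

*Fixing the energy profile:* For dyadic $\tau\in[0,1]$, let $\Phi_n(\tau)=\frac1n\sum_{t\le\tau n}X_t^2$. This is a random point in the space of nondecreasing maps from the dyadic numbers to $[0,1]$, which is compact in the product topology. There is a point $\Phi$ such that $\limsup_n\Pr[\Phi_n\in\mathcal O]>0$ for every neighborhood $\mathcal O$ of $\Phi$. Otherwise, a finite cover of the space would have total probability tending to zero.

For $B$ a power of two, put $P_b=B\big(\Phi(b/B)-\Phi((b-1)/B)\big)$, so that $\frac1B\sum_bP_b\le1$. Call block $b$ *good* if $b<B$ and $P_{b+1}\le P_b+\epsilon$. A monotone extension of $\Phi$ is differentiable almost everywhere. At an interior point of differentiability, the values $P_b$ of the block containing the point and of the next block both tend to the derivative. We can therefore fix $B$ so that at most $\epsilon B$ blocks are not good.

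Let $\eta>0$ be small, and let $\mathcal E$ be the event that $\big|\|X_{(b)}\|^2/m-P_b\big|\le\eta$ for all $b$. Pass to a subsequence on which $\Pr[\mathcal E]$ is bounded below, and condition on $\mathcal E$ from now on. The channel law is unchanged, the message entropy is at least $nR-O(1)$, and the error probability still vanishes. The leakage is still $o(n)$ for all strategies, because
$$\Pr[\mathcal E]\,I(M;Y_1|\mathcal E)\le I(M;Y_1)+\log2.$$

*Relaying:* Eavesdropper 1 stays silent, so eavesdropper 2 observes $S_2$. For a good block $b$, put
$$\gamma_b=(1+\epsilon)(1+s_1\epsilon)\frac{1+sP_b}{\sigma^2}.$$
For small $\epsilon$, we have $\frac1B\sum_b\gamma_b<\Gamma_1$. Also,
$$r_b:=\theta\Big(\frac{1+sP_b}{\sigma^2(1+s_1P_b)}\Big)<c_b:=\theta\Big(\frac{\gamma_b}{1+s_1P_{b+1}}\Big). \tag{13}$$

For each good block, the eavesdroppers share two independent i.i.d. sequences. The points $Q_i$ are uniform on the ball $\mathcal B\subset\mathbb R^m$ of radius $m$. The words $W_i$ are uniform on the sphere of radius $\sqrt{m\gamma_b}$.

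Let $\tilde\phi$ be the density of $G_{(b)}$ conditioned on $\big|\|G_{(b)}\|^2/(m\sigma^2)-1\big|\le\eta$. For large $m$, it is at most $\lambda=e^{-m(\mathsf h(\sigma^2)-\eta)}$. With probability tending to one, $\|S_{2(b)}\|\le m/2$. In that case, eavesdropper 2 scans the points and accepts $Q_i$ with probability $\tilde\phi(Q_i-S_{2(b)})/\lambda$.

Let $i^*$ be the first accepted index. Then $Q_{i^*}-S_{2(b)}$ has density $\tilde\phi$, independently of $(M,X,Z_1,Z_2)$. With probability tending to one, $i^*\le i_0:=e^{m\eta}\lambda\operatorname{vol}(\mathcal B)$. Eavesdropper 2 sends $W_{i^*}/g_1$ in block $b+1$, and is silent in all other cases. This is strictly causal and meets its power constraint.

*Decoding at eavesdropper 1:* Suppose that $S_{1(b)}$ has been recovered. This is automatic for the first block and after a block that is not good. Put $\alpha=a_1a_2P_b/(1+s_1P_b)$. By the law of large numbers, with probability tending to one, $i=i^*$ passes the two tests
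$$\|Q_i-\alpha S_{1(b)}\|^2\le m\big(\sigma^2e^{2r_b}+O(\eta)\big),$$
$$\cos\angle\big(W_i,Y_{1(b+1)}\big)\ge\sqrt{1-e^{-2c_b}}-O(\eta).$$

A comparison of volumes shows that the expected number of indices $i\le i_0$ passing the first test is at most $e^{m(r_b+O(\eta))}$. By (F2), each wrong index among them passes the second with probability at most $e^{-m(c_b-O(\eta))}$. By (13), for small $\eta$, eavesdropper 1 identifies $i^*$ with probability tending to one. It then obtains $Q_{i^*}$ and $S_{1(b+1)}=Y_{1(b+1)}-W_{i^*}$, and continues.

*Analysis of information leakage rate:* The density $\tilde\phi$ is within $o(1)$ of the Gaussian law in total variation. Under a suitable coupling, eavesdropper 1 thus recovers the restriction $\tilde Y_{\rm good}$ of $\tilde Y$ to the good blocks with probability $1-o(1)$. Writing $\omega$ for the shared randomness,
$$H(M|Y_1,\omega)\le H(M|\tilde Y_{\rm good})+\log2+o(1)\log|\mathcal M|.$$
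Secrecy therefore forces $I(M;\tilde Y_{\rm good})=o(n)$. The other blocks occupy at most a fraction $\epsilon$ of the time and carry energy at most $n$. Hence
$$I(M;\tilde Y)\le n\epsilon\,\theta(\tilde s/\epsilon)+o(n). \tag{14}$$

*Jamming:* The same code must also withstand a second strategy, $U_j=\operatorname{sgn}(d_j)G'$. Here $G'$ is shared white Gaussian noise of variance $1-\epsilon$, replaced by zero if it violates the power constraint. Up to vanishing total variation, the receiver then sees the output $Y'$ of a Gaussian channel with noise variance $N+(1-\epsilon)J$. Fano's inequality gives $nR\le I(M;Y')+o(n)$.

The Gaussian wiretap converse [3] shows, for any joint law of $(M,X)$ with $\|X\|^2\le n$, that
$$I(M;Y')-I(M;\tilde Y)\le n\Big[\theta\Big(\frac1{N+(1-\epsilon)J}\Big)-\theta(\tilde s)\Big]^+.$$
Combine this with (14). Let $\epsilon\to0$ and then $\sigma^2\to(1+s)/\Gamma_1$, so that $\theta(\tilde s)\to L_1$. This gives $R\le[C_0-L_1]^+$. ∎

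**Remark 1.** The full power of the eavesdroppers appears in both terms of $F$, because one code must be ready for either attack.

## V. Secrecy Capacity

**Theorem 3.** For the channel (1), the following hold.

**(a)** If $F\ge1/2$ bit, then
$$C_s=F=\theta\Big(\frac1{N+J}\Big)-\max_{j}\theta\Big(s_j+\frac{s_{\bar j}\Gamma_j}{1+s_1+s_2+\Gamma_j}\Big).$$
The constant $1/2$ cannot be replaced by a smaller one.

**(b)** Let $J\le0.7$. Then $C_s=[F]^+$ if $F\le0$, or $1/(N+J)>s$, or $F\ge A_1+A_2-2L$. In particular, equality holds if $F\ge0.36$ bit, and also if
$$F\ge\theta\Big(\frac{\Gamma_1}{1+s}\Big)+\theta\Big(\frac{\Gamma_2}{1+s}\Big). \tag{15}$$
For every channel with $J\le0.7$, we have $[F]^+-C_s\le\frac12\log_2\frac32<0.3$ bit.

**(c)** For fixed gains, noise powers and eavesdropper powers, $C_s=[F]^+$ for all sufficiently large $P_l$.

*Proof.* (a) Since $e^{2L}\ge1+\max_js_j\ge1+s/2$, the hypothesis gives $1/(N+J)\ge1+s$. Thus $J<D<1$, so $R^*=\infty$ and $R_0=C_0>\theta(s)$. Theorems 1 and 2 now agree.

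For sharpness, take $J=1$ and let $N,s\to0$. Then $F$ tends to $1/2$ bit, while $C_s=0$ by Theorem 2.

(b) By Theorem 2, we may assume $F>0$. We first show that $R_0=C_0$, which is clear if $J\le D$. Otherwise, $F>0$ gives $1/J>s/2$, and so
$$J-D<J\,\frac{1+J}{2+J}\le\frac{17}{27}J.$$
Let $u=zJ\in(0,J-D]$. The function $v\mapsto\theta(e^{-v})$ is convex, and
$$\log\frac1z\ge1+\log3.6-3.6z\ge3.6\Big(\frac{17}{27}-z\Big).$$
Therefore
$$(1-J)\big(\theta(1/u)-\theta(1/J)\big)\ge\frac{1-J}{2(1+J)}\log\frac1z\ge0.317\Big(\frac{17}{27}-z\Big).$$
Since $J\theta(1/J)$ increases with $J$, we also have
$$(J-D-u)\,\theta(1/J)\le0.7\,\theta(1/0.7)\Big(\frac{17}{27}-z\Big)\le0.311\Big(\frac{17}{27}-z\Big).$$
Together these give $(1-J)\theta(1/u)\ge(1-D-u)\theta(1/J)$. Hence $R^*\ge\theta(1/J)>C_0$.

Put $\Delta_1=\theta(s)-L$ and $\Delta_2=A_1+A_2-2L$. Theorem 1 now gives
$$C_s\ge F\ \text{ if }F>\Delta_1,\qquad C_s\ge\min\{F,\,2F-\Delta_2\}\ \text{ in all cases}. \tag{16}$$
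With Theorem 2, this proves the first assertion. By (2), $A_j-L_j=\theta(\Gamma_j/(1+s))$, so (15) implies $F\ge\Delta_2$.

Equation (2) also yields
$$\sum_je^{2(A_j-L_j)}\big(1-e^{2(L_j-\theta(s))}\big)=\frac s{1+s}<1.$$
By the inequality of arithmetic and geometric means,
$$2e^{\Delta_2}\big(1-e^{-2\Delta_1}\big)<1. \tag{17}$$
This forces $\min\{\Delta_1,\Delta_2\}<\log\frac{1+\sqrt{17}}4$, which is less than 0.36 bit.

Finally, suppose that $C_s<F$. Then (16) and $C_s\ge0$ give $F-C_s\le\min\{\Delta_1,\Delta_2/2\}$. By (17), this minimum is less than $\frac12\log\frac32$.

(c) Write $1/(N+J)=\beta P_l$ and $s_j=\alpha_jP_l$. The numbers $\beta$, $\alpha_j$ and $\Gamma_j$ do not depend on $P_l$. If $\beta\le\max_j\alpha_j$, then $F\le0$ and $C_s=0$ at every power. Otherwise, $F$ has a positive limit as $P_l\to\infty$, while $J$ and the right side of (15) tend to zero. Part (b) then applies. ∎

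**Remark 2.** For $\Gamma_1=\Gamma_2=0$, the term $L$ is the non-colluding leakage $\max_j\theta(s_j)$. As either $\Gamma_j\to\infty$, it tends to the perfect colluding leakage $\theta(s)$.

**Remark 3.** The rate in [5, Theorem 3] is a minimum over correlation coefficients. Taking $\rho_1=\rho_2=0$ and $\rho_{12}\to\pm1$ shows that it is at most
$$R_{\rm cut}=C_0-\min\{\max_jA_j,\ \theta(s)\}.$$
For $J\le0.7$, the rates in (16) are at least $R_{\rm cut}$ whenever it is positive. If $\Gamma_1,\Gamma_2>0$, then $F>R_{\rm cut}$. The rate of [5] is then strictly suboptimal wherever Theorem 3 gives a positive capacity.

The table uses the parameters of [5, Fig. 3(b)]: unit noise and eavesdropper powers, $h_l^{je}=1$, $(h^l_{je})^2=0.2$ and $\Gamma_j=0.6$. We chose $h_l$ and $P_l$. Rates are in bits, and all columns include jamming.

| $h_l^2$ | $P_l$ | Perfect collusion, $[C_0-\theta(s)]^+$ | $R_{\rm cut}$ | $C_s$ | No collusion, $C_0-\theta(s_1)$ |
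|---|---|---|---|---|---|
| 4 | 0.6 | 0.042 | 0.042 | **0.216** | 0.272 |
| 3 | 2 | 0 | 0.134 | **0.215** | 0.265 |

Both capacities follow from Theorem 3(b). In the first row, the capacity is about five times $R_{\rm cut}$. In the second, the pooled observation is better than the jammed legitimate one, and the result rests on case (II) of Lemma 2.

## VI. Conclusion

For the general Gaussian WTC-CCE with two eavesdroppers, compress-and-forward collusion and coherent noise jamming determine the secrecy capacity whenever they leave at least half a bit. For $J\le0.7$, they determine it to within 0.3 bit everywhere, and exactly in the region of Theorem 3(b).

Two ranges are not settled in general. The first is $J\le0.7$ with $0<F<0.36$ bit, outside that region. The second is $0.7<J<1$ with $0<F<1/2$ bit.

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

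[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[3] S. K. Leung-Yan-Cheong and M. E. Hellman, "The Gaussian wire-tap channel," *IEEE Trans. Inf. Theory*, 1978.

[4] P. C. Pinto, J. Barros, and M. Z. Win, "Secure communication in stochastic wireless networks," arXiv:1001.3697.

[5] M. Mirmohseni and P. Papadimitratos, "Constrained colluding eavesdroppers: An information-theoretic model," arXiv:1312.3200.

[6] M. Yuksel, X. Liu, and E. Erkip, "A secure communication game with a relay helping the eavesdropper," arXiv:1103.1306.

[7] Y. O. Basciftci, O. Gungor, C. E. Koksal, and F. Ozguner, "On the secrecy capacity of block fading channels with a hybrid adversary," arXiv:1312.0060.

[8] I. Csiszár and P. Narayan, "Capacity of the Gaussian arbitrarily varying channel," *IEEE Trans. Inf. Theory*, 1991.

[9] Y. Zhang, S. Vatedka, S. Jaggi, and A. D. Sarwate, "Quadratically constrained myopic adversarial channels," arXiv:1801.05951.

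[10] T. Li, B. K. Dey, S. Jaggi, M. Langberg, and A. D. Sarwate, "Quadratically constrained channels with causal adversaries," arXiv:1805.03319.

[11] B. K. Dey, S. Jaggi, M. Langberg, A. D. Sarwate, and C. Wang, "The interplay of causality and myopia in adversarial channel models," *Proc. IEEE ISIT*, 2019.

[12] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, 1979.

[13] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[14] P. Cuff, "A stronger soft-covering lemma and applications," arXiv:1508.01602.

[15] A. El Gamal and E. C. van der Meulen, "A proof of Marton's coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, 1981.

[16] Y. Oohama, "Gaussian multiterminal source coding," *IEEE Trans. Inf. Theory*, 1997.

[17] A. Sanderovich, S. Shamai, Y. Steinberg, and G. Kramer, "Communication via decentralized processing," *IEEE Trans. Inf. Theory*, 2008.

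[18] Z. Chen, S. Jaggi, and M. Langberg, "A characterization of the capacity of online (causal) binary channels," *Proc. ACM STOC*, 2015.

[19] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, 2010.

[20] S. G. Bobkov and A. Marsiglietti, "Variants of the entropy power inequality," *IEEE Trans. Inf. Theory*, 2017; arXiv:1609.04897.
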